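\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Decay of characteristic kernels on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how fast translation invariant kernels on a Banach space can decay. For $1\le p\le 2$, a normalized kernel that is at least $1/2$ up to distance one can be made as small as $\exp(-cr^p)$ beyond any large distance $r$ if and only if the space embeds in $L^0$ and any $n$ vectors in its unit ball have a signed sum of norm $O(n^{1/p})$. In particular, either no kernel decays at all or the exponential rate is attained, and the Gaussian rate is attained exactly on the weak Hilbert subspaces of $L^0$. We also construct a Banach space that is not isomorphic to a Hilbert space and carries a continuous characteristic kernel with $k(x,x)=1$ and $0\le k(x,y)\le\exp(-\|x-y\|^2)$.
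\end{abstract}

\section{Introduction}

Positive definite kernels serve as covariance functions in spatial statistics and as measures of similarity in machine learning. Two properties are commonly asked of them. The first is that the kernel be \emph{characteristic}, so that its mean embedding separates probability measures. This is what makes kernel two-sample tests consistent \citep{Gretton2012} and kernel scores strictly proper \citep{GneitingRaftery2007}. The second is that the kernel decay quickly with distance, so that remote inputs are nearly uncorrelated and Gram matrices are nearly sparse \citep{Furrer2006}. On $\R^d$, both are easy to achieve, even with compact support \citep{Wendland2005}. This paper is about the second property for inputs in an infinite dimensional Banach space.

The first property has been studied in this setting by \citet{Ziegel2022}. They prove that the Gaussian kernel is integrally strictly positive definite on separable Hilbert spaces, see also \citet{Guella2020}, and that the Laplace kernel is characteristic on separable $L^p$-spaces for $1<p\le2$. On more general Banach spaces $B$, they construct kernels such as $\exp(-\langle A(x-y),x-y\rangle)$, where $A$ is the covariance of a Gaussian measure on the dual. These three kernels behave very differently at large distances $r=\|x-y\|$. The first decays like $\exp(-r^2)$ and the second like $\exp(-r)$. The third does not decay in infinite dimensions: since $A$ is compact, it takes values arbitrarily close to one at every distance. The Gaussian kernel itself is not an option, because it is positive definite only on Hilbert spaces \citep[Section 5.2]{Berg1984}. We therefore ask how much of this loss is forced by the space. What is the fastest decay that a kernel on $B$ can have, and does Gaussian decay require a Hilbert space?

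For radial kernels, the obstructions are isometric in nature and have a long history; see \citet{Koldobsky2009} and references therein. We do not assume that the kernel is radial. The qualitative part of the question was then settled by \citet{AMM1985}: some continuous translation invariant kernel on $B$ decays if and only if $B$ is isomorphic to a space of random variables with convergence in probability, that is, $B$ embeds in $L^0$. If such a space has type $p$, it embeds in $L^q$ for every $q<p$ by the factorization theorems of \citet{Nikishin1970} and \citet{Maurey1974}, which gives kernels with decay $\exp(-cr^q)$. Related results on the exponent were obtained by \citet{Kraus2015} for coarse embeddings into Hilbert space and by \citet{Andoni2018} for sketching. This route does not reach $q=p$. For $p=1$, it would require a positive answer to Kwapie\'n's question whether every Banach subspace of $L^0$ embeds in $L^1$; see \citet{Kalton1985}. In the other direction, the lower bounds for locality sensitive hashing of \citet{Motwani2007} and \citet{ODonnell2014} limit the decay of collision kernels on $\ell^p$.

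We characterize each of the rates $\exp(-cr^p)$, $1\le p\le2$, on arbitrary separable Banach spaces, with no loss in the exponent. In Section \ref{sec:Banach}, we show that this rate can be attained at every large range $r$ if and only if $B$ embeds in $L^0$ and satisfies a vector balancing condition. The latter is vacuous for $p=1$. The kernels may depend on $r$, and they can be combined into a single kernel at the price of a logarithmic factor. The case $p=2$ needs a different construction, which is given in Section \ref{sec:weakHilbert}. It shows that the Gaussian rate is attained precisely on those subspaces of $L^0$ that are weak Hilbert spaces in the sense of \citet{Pisier1988}. In Section \ref{sec:example}, we construct for each $1<p\le2$ a space that does not embed in $L^p$ and carries a single characteristic kernel bounded by $\exp(-\|x-y\|^p)$. Thus Gaussian decay does not require a Hilbert space, even up to isomorphism. Section \ref{sec:prelim} collects definitions, and Section \ref{sec:discussion} describes what remains open.

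\section{Preliminaries}\label{sec:prelim}

\subsection{Translation invariant kernels}

Throughout, $B\ne\{0\}$ is a real separable Banach space with dual $B'$. Let $\PD(B)$ be the set of continuous functions $\psi\colon B\to\R$ with $\psi(0)=1$ for which $k(x,y)=\psi(x-y)$ is symmetric and positive definite. We also refer to $\psi$ as a kernel. The set $\PD(B)$ is closed under products, and a positive definite function that is continuous at zero is uniformly continuous. We call $\psi$ \emph{infinitely divisible} if $\psi=\exp(-N)$ for a negative definite function $N$. Then $\psi^t\in\PD(B)$ for all $t>0$; see \citet[Chapter 3]{Berg1984}.

\begin{definition}
For $\psi\in\PD(B)$ and $r>0$, let $\omega_\psi(r):=\sup_{\|x\|\ge r}|\psi(x)|$ and
\[
\omega_B(r):=\inf\big\{\omega_\psi(r)\;\big|\;\psi\in\PD(B),\ \psi(x)\ge1/2\text{ whenever }\|x\|\le1\big\}.
\]
The space $B$ has \emph{decay of order $p$} if there is a $c>0$ such that $\omega_B(r)\le\exp(-cr^p)$ for all sufficiently large $r$.
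\end{definition}

The constraint $\psi\ge1/2$ only fixes the length scale, since every $\psi\in\PD(B)$ satisfies it after a dilation. Hence decay of order $p$ is an isomorphic invariant, and it holds as soon as one kernel satisfies $|\psi(x)|\le C\exp(-c\|x\|^p)$. Nothing is gained by giving up translation invariance: if $k$ is a uniformly continuous kernel with $k(x,x)=1$, then applying an invariant mean to $z\mapsto k(x+z,z)$ gives an element of $\PD(B)$ that obeys the same bounds, as in \citet{AMM1985}.

A kernel $\psi$ is \emph{integrally strictly positive definite} if $\int\int\psi(x-y)\diff\mu(x)\diff\mu(y)>0$ for every finite signed Borel measure $\mu\neq0$ on $B$. Such a kernel is characteristic. The following lemma shows that this property never conflicts with decay.

\begin{lemma}\label{lem:ispd}
There is a $g\in\PD(B)$ with $0<g\le1$, and $g\ge3/4$ on the unit ball, such that $\psi g$ is integrally strictly positive definite for every $\psi\in\PD(B)$.
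\end{lemma}
\begin{proof}
By separability, there is an injective linear map $T\colon B\to\ell^2$ of norm at most $1/2$. The kernel $g(x)=\exp(-\|Tx\|^2)$ is integrally strictly positive definite by \citet[Proposition 5.2]{Ziegel2022}. Write $\psi(x-y)=\sum_je_j(x)e_j(y)$ with an orthonormal basis $(e_j)$ of the separable reproducing kernel Hilbert space of $\psi$, so that $\sum_je_j^2=1$. By dominated convergence,
\[
\int\int(\psi g)(x-y)\diff\mu(x)\diff\mu(y)=\sum_j\int\int g(x-y)e_j(x)e_j(y)\diff\mu(x)\diff\mu(y).
\]
If this vanishes, then $e_j\diff\mu=0$ for all $j$, and so $\mu=0$.
\end{proof}

\subsection{Further definitions and notation}

The letters $c,C$ denote positive constants that may change from line to line and depend only on $B$ and $p$. The Euclidean norm is $|\cdot|$. We write $(\varepsilon_i)$ for independent uniform signs and define
\[
\beta_B(n):=\sup\ \min_{\eta\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\eta_ix_i\Big\|,\qquad
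R_B(n):=\sup\ \E\Big\|\sum_{i=1}^n\varepsilon_ix_i\Big\|,
\]
where both suprema are over $x_1,\dots,x_n$ in the unit ball of $B$. Both sequences are non-decreasing, and $\beta_B(n)\le R_B(n)\le n$. The space has \emph{type $p$} if $(\E\|\sum\varepsilon_ix_i\|^2)^{1/2}\le C(\sum\|x_i\|^p)^{1/p}$ for all finite sequences, and \emph{cotype 2} if $\sum\|x_i\|^2\le C\,\E\|\sum\varepsilon_ix_i\|^2$.

We say that $B$ \emph{embeds in $L^0$} if there is a linear map $X$ from $B$ to the random variables on some probability space such that $\|x_n\|\to0$ if and only if $X(x_n)\to0$ in probability. Equivalently, for some $\delta>0$,
\begin{equation}\label{eq:L0}
\lim_{M\to\infty}\sup_{\|x\|\le1}\Prob(|X(x)|>M)=0\qquad\text{and}\qquad\inf_{x\in B}\Prob\big(|X(x)|\ge\delta\|x\|\big)\ge2\delta.
\end{equation}
Such a space embeds in $L^q$ for all $q<1$, and therefore has cotype 2; see \citet[Chapter 8]{BL2000}. We include the short proof of the following result of \citet{AMM1985}.

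\begin{lemma}\label{lem:AMM}
If $\omega_\psi(r)<1$ for some $\psi\in\PD(B)$ and $r>0$, then $B$ embeds in $L^0$.
\end{lemma}
\begin{proof}
By the theorems of Bochner and Kolmogorov, $\psi(x)=\E\exp(iX(x))$ for a linear map $X$. It is continuous in probability because $\psi$ is continuous. If $X(x_n)\to0$ in probability and $\|x_n\|\ge t>0$, then $\psi(rx_n/t)\to1$, which is impossible.
\end{proof}

\section{Decay of kernels on Banach spaces}\label{sec:Banach}

\subsection{General results}

\begin{theorem}\label{thm:main}
Let $1\le p\le2$. A separable Banach space $B$ has decay of order $p$ if and only if it embeds in $L^0$ and $\beta_B(n)=O(n^{1/p})$. In this case, the rate is attained by kernels that are non-negative and integrally strictly positive definite.
\end{theorem}

If $B$ is a subspace of $L^p$, the rate is attained by $\exp(-c\|x\|^p)$. Theorem \ref{thm:main} does not need such an embedding, and Section \ref{sec:example} shows that for $p>1$ there may be none. For $p=1$, the condition on $\beta_B$ always holds, which gives the following dichotomy.

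\begin{corollary}\label{cor:dichotomy}
Let $B$ be infinite dimensional. Then either $\omega_B(r)=1$ for all $r$, or
\[
\exp(-Cr^2)\le\omega_B(r)\le\exp(-cr)\quad\text{for all sufficiently large $r$.}
\]
\end{corollary}

The kernels for different ranges can be merged. The next statement applies, for example, to functions $h$ that equal $r^p/\log^2r$ for large $r$.

\begin{corollary}\label{cor:single}
Let $B$ have decay of order $p\in[1,2]$, and let $h>0$ be non-decreasing with $\int_1^\infty h(r)r^{-1-p}\diff r<\infty$. Then there is an integrally strictly positive definite $\psi\in\PD(B)$ with $0\le\psi(x)\le\exp(-h(\|x\|))$ whenever $\|x\|$ is sufficiently large.
\end{corollary}

Necessity in Theorem \ref{thm:main} rests on the following lemma. As in \citet{Motwani2007} and \citet{ODonnell2014}, the kernel is tested along a random walk. The conclusion is a partial colouring in the sense of \citet{Beck1981}.

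\begin{lemma}\label{lem:colouring}
Suppose that $\omega_B(r)<25^{-n}$, and let $x_1,\dots,x_n$ lie in the unit ball of $B$. Then there is an $\eta\in\{-1,0,1\}^n$ with at least $n/100$ non-zero entries such that $\|\sum_i\eta_ix_i\|<r$.
\end{lemma}
\begin{proof}
Choose $\psi\in\PD(B)$ with $\psi\ge1/2$ on the unit ball and $\omega_\psi(r)<25^{-n}$. Let $(\xi_1,\dots,\xi_n)$ be a random vector with characteristic function $a\mapsto\psi(\sum_ia_ix_i)$. The variables $t_i=(1-\cos\xi_i)/2$ take values in $[0,1]$ and have mean at most $1/4$. Let $\eta_1,\dots,\eta_n$ be independent, equal to $0$ with probability $3/4$ and to $\pm1$ with probability $1/8$ each. Using $1-t/2\ge2^{-t}$ on $[0,1]$ and Jensen's inequality, we obtain
\[
\E\,\psi\Big(\sum_i\eta_ix_i\Big)=\E\prod_i\Big(1-\frac{t_i}2\Big)\ge\E\,2^{-\sum_it_i}\ge2^{-n/4}>0.84^n.
\]
By Markov's inequality for $10^{-\sum_i|\eta_i|}$, the probability that $\eta$ has fewer than $n/100$ non-zero entries is at most $10^{n/100}(3/4+1/40)^n<0.8^n$. If the claim were false, it would follow that $0.84^n<0.8^n+0.04^n$, a contradiction.
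\end{proof}

\begin{example}[Classical function spaces]
Let $B=L^q([0,1])$ with $1\le q\le2$. Applying Lemma \ref{lem:colouring} to disjointly supported unit vectors gives $\omega_B((n/100)^{1/q})\ge25^{-n}$. Up to the constant in the exponent, the radial kernel $\exp(-\|x\|^q)$ is therefore optimal among all of $\PD(B)$. The spaces $L^q([0,1])$, $2<q<\infty$, and $C([0,1])$ do not have cotype 2, so $\omega_B\equiv1$ by Lemma \ref{lem:AMM}. On these spaces, the lack of decay of the kernels in \citet[Theorem 4.1]{Ziegel2022} cannot be repaired.
\end{example}

\subsection{Construction of kernels}

The basic construction is carried out at one range at a time. Its selection step is a single-scale version of the exhaustion argument of \citet{Nikishin1970}.

\begin{lemma}\label{lem:construction}
Let $B$ embed in $L^0$. There is a $c>0$ with the following property. If $Y\subseteq B$ is a closed subspace, $n\in\N$, $r>0$ and $R_Y(n)\le r$, then there is an infinitely divisible $\psi\in\PD(Y)$ with $\psi\ge e^{-1/10}$ on the unit ball of $Y$ and $\omega_\psi(r)\le e^{-cn}$.
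\end{lemma}
\begin{proof}
Take $X$ and $\delta$ as at \eqref{eq:L0}. For $y_1,\dots,y_n$ in the unit ball of $Y$, put $S=(\sum_iX(y_i)^2)^{1/2}$. The Paley--Zygmund inequality gives $\Prob(|\sum_i\varepsilon_ia_i|\ge|a|/2)\ge3/16$ for $a\in\R^n$. Taking the signs independent of $X$, and applying Markov's inequality to $\|\sum_i\varepsilon_iy_i\|$, we get
\[
\frac3{16}\Prob(S>2M^2r)\le\Prob\Big(\Big|X\Big(\sum_i\varepsilon_iy_i\Big)\Big|>M^2r\Big)\le\frac1M+\sup_{\|x\|\le1}\Prob(|X(x)|>M).
\]
Hence $\Prob(S>Ar)\le\delta$ for a constant $A$ that depends only on $X$. Define
\[
h_y:=1-\exp\big(-X(y)^2/(Ar)^2\big),\quad y\in Y.
\]
Since $h_y\le X(y)^2/(Ar)^2$, the events $\Omega_j=\{h_{y_1}+\dots+h_{y_j}\le1\}$, $0\le j\le n$, have probability at least $1-\delta$, however the $y_i$ are chosen in the unit ball. Since $0\le h_y\le1$, we also have $\sum_{j<n}1_{\Omega_j}h_{y_{j+1}}\le2$. It is thus impossible to choose $y_1,\dots,y_n$ successively such that $\E(1_{\Omega_j}h_{y_{j+1}})>2/n$ for all $j<n$. When the selection stops, we have an event $\Omega'$ with $\Prob(\Omega')\ge1-\delta$ and $\E(1_{\Omega'}h_y)\le2/n$ for all $y$ in the unit ball of $Y$. Let
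\[
\psi(y):=\exp\Big(-\frac n{20}\E(1_{\Omega'}h_y)\Big).
\]
The function $y\mapsto\E(1_{\Omega'}h_y)$ is continuous, and it is negative definite because $t\mapsto1-e^{-t^2}$ is. If $\|y\|\ge r$, then it is at least $\delta(1-e^{-\delta^2/A^2})$ by \eqref{eq:L0}.
\end{proof}

\begin{proposition}\label{prop:family}
Let $1\le p\le2$, let $B$ embed in $L^0$, and suppose that $\beta_B(n)=O(n^{1/p})$. Then there are non-negative $\psi_n,\chi_n\in\PD(B)$, $n\in\N$, with $\psi_n$ infinitely divisible, such that
\begin{enumerate}
\item[(a)] if $\|x\|\le1$, then $\psi_n(x)\ge e^{-1/10}$ and $\chi_n(x)\ge1-Cn^{-1/10}$;
\item[(b)] if $\|x\|\ge Cn^{1/p}$, then $\psi_n(x)\le e^{-cn}$ or $\chi_n(x)=0$.
\end{enumerate}
\end{proposition}

The factors $\chi_n$ are needed only for $p=2$, and this case is proved in Section \ref{sec:weakHilbert}.

\begin{proof}[Proof of Proposition \ref{prop:family} for $p<2$]
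We take $\chi_n=1$. By Lemma \ref{lem:construction}, it suffices to show that $R_B(n)\le Cn^{1/p}$. This is trivial for $p=1$, so let $p>1$ and $p'=p/(p-1)>2$.

A set $\sigma\subseteq\{1,\dots,n\}$ is $t$-shattered by a bounded set $F\subseteq\R^n$ if there are levels $(b_i)_{i\in\sigma}$ such that, for every $\tau\subseteq\sigma$, some $f\in F$ satisfies $f_i\ge b_i+t$ on $\tau$ and $f_i\le b_i$ on $\sigma\backslash\tau$. Let $v(t)$ be the largest size of such a set. The comparison of entropy and shattering integrals in \citet[Theorem 1.2]{RV2006}, together with Dudley's inequality, states that
\begin{equation}\label{eq:RV}
\E\sup_{f\in F}\sum_i\varepsilon_if_i\le C\sqrt n\int_0^\infty\sqrt{v(t)}\diff t.
\end{equation}
Given $x_1,\dots,x_n$ in the unit ball, let $F=\{(f(x_i))_i\;|\;f\in B',\|f\|\le1\}$. Suppose that $\sigma$ is $t$-shattered and has $m$ elements. For signs $(\eta_i)_{i\in\sigma}$, let $f$ and $\tilde f$ be the functionals belonging to $\tau=\{i\;|\;\eta_i=1\}$ and to its complement. Then $(f-\tilde f)(\sum_{i\in\sigma}\eta_ix_i)\ge tm$. Therefore $tm/2\le\beta_B(m)\le Cm^{1/p}$, that is, $v(t)\le\min(n,(C/t)^{p'})$. Splitting the integral at $t=n^{-1/p'}$, we see that the right hand side of \eqref{eq:RV} is at most $Cn^{1-1/p'}=Cn^{1/p}$.
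\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $B$ have decay of order $p$. Then it embeds in $L^0$ by Lemma \ref{lem:AMM}, and $\omega_B(Cn^{1/p})<25^{-n}$ for all $n$ if $C$ is large enough. Given $n$ vectors in the unit ball, we assign signs to some of them by Lemma \ref{lem:colouring}, and repeat this with the remaining ones. After $j$ rounds, at most $0.99^jn$ vectors are left. Hence $\beta_B(n)\le C\sum_{j\ge0}(0.99^jn)^{1/p}=O(n^{1/p})$.

Conversely, take $\psi_n,\chi_n$ from Proposition \ref{prop:family} and $g$ from Lemma \ref{lem:ispd}. For large $r$, let $n=\lfloor(r/C)^p\rfloor$. Then $\psi=\psi_n\chi_ng$ is non-negative and integrally strictly positive definite, it is at least $1/2$ on the unit ball, and $\omega_\psi(r)\le e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
If $\omega_B(r)<1$ for some $r$, the upper bound follows from Lemma \ref{lem:AMM} and Theorem \ref{thm:main} with $p=1$. By Dvoretzky's theorem, there are $x_1,\dots,x_n\in B$ with $|a|/2\le\|\sum_ia_ix_i\|\le|a|$ for all $a\in\R^n$. Lemma \ref{lem:colouring} then gives $\omega_B(\sqrt n/20)\ge25^{-n}$ for all $n$.
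\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
With the constants of Proposition \ref{prop:family}, put $r_j=C2^{j/p}$ and $t_j=h(r_{j+1})/(c2^j)$. The assumption on $h$ gives $\sum_jt_j<\infty$. The product $\psi=g\prod_{j\ge1}\psi_{2^j}^{t_j}\chi_{2^j}$ converges everywhere because its factors lie in $[0,1]$, and it converges uniformly on the unit ball by (a). Hence $\psi\in\PD(B)$. If $r_j\le\|x\|<r_{j+1}$, then the $j$th factor is at most $\exp(-h(r_{j+1}))$ by (b).
\end{proof}

\section{Kernels on weak Hilbert spaces}\label{sec:weakHilbert}

Weak Hilbert spaces were introduced by \citet{Pisier1988}. Among his equivalent definitions, the shortest is the following: $B$ is a \emph{weak Hilbert space} if
\begin{equation}\label{eq:det}
\big|\det\big(f_i(x_j)\big)_{i,j\le n}\big|\le C^n
\end{equation}
for all $n$ and all $x_j$, $f_i$ in the unit balls of $B$ and $B'$. In a Hilbert space, this holds with $C=1$.

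\begin{theorem}\label{thm:weakHilbert}
A separable Banach space has decay of order $2$ if and only if it is a weak Hilbert space and embeds in $L^0$.
\end{theorem}

For a finite sequence $z=(z_1,\dots,z_n)$ in a Banach space, let $\ell(z):=(\E\|\sum_i\gamma_iz_i\|^2)^{1/2}$, where the $\gamma_i$ are independent standard Gaussian variables. We use the following facts. A weak Hilbert space $B$ is reflexive, its dual is a weak Hilbert space, and it has the following properties.
\begin{enumerate}
\item[(W1)] For $z\in B^n$, there is an $h\in(B')^n$ with $\ell(h)\le C$ and $\sum_ih_i(z_i)=\ell(z)$ ($K$-convexity).
\item[(W2)] For $z\in B^n$, there is a subspace $V\subseteq\R^n$ of dimension at least $n/2$ such that $\|\sum_ia_iz_i\|\le Cn^{-1/2}\ell(z)|a|$ for $a\in V$ (weak cotype 2).
\item[(W3)] Every finite dimensional $E\subseteq B$ has a subspace $F$ with $\dim F\ge\frac34\dim E$ that is $C$-isomorphic to a Euclidean space and is the range of a projection on $B$ of norm at most $C$.
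\item[(W4)] For every finite dimensional $E\subseteq B$, there is an operator $T$ on $B$ of norm at most $C$ and rank at most $C\dim E$ that is the identity on $E$.
\end{enumerate}
Property (W4) is the theorem of \citet{JohnsonPisier1991}. For the other statements, see \citet[Chapters 10--14]{Pisier1989}. If $B$ also has cotype 2, then $B'$ has type 2 by $K$-convexity, and so Gaussian and Rademacher averages in $B'$ are equivalent \citep{MaureyPisier1976}. We record one consequence of (W3).
\begin{enumerate}
\item[(W5)] For $x_1,\dots,x_n$ in the unit ball, there is a subspace $V\subseteq\R^n$ of dimension at least $n/2$ such that $\|\sum_ia_ix_i\|\le C|a|$ for $a\in V$.
\end{enumerate}
Indeed, let $ua=\sum_ia_ix_i$, and let $P$ be the projection onto the subspace $F$ that (W3) provides for $E=u\R^n$. For the Euclidean norm on $F$, the map $Pu$ has Hilbert--Schmidt norm at most $C\sqrt n$, so it has norm at most $2C$ on a subspace of codimension at most $n/4$. Moreover, $Pu=u$ on $u^{-1}F$, which also has codimension at most $n/4$.

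\begin{lemma}\label{lem:det}
If $B$ has cotype $2$ and $\beta_B(n)=O(\sqrt n)$, then $B$ is a weak Hilbert space.
\end{lemma}
\begin{proof}
Let $G$ be the matrix at \eqref{eq:det}. We may assume that the $x_j$ are linearly independent, so that $K=\{a\in\R^n\;|\;\|\sum_ja_jx_j\|\le1\}$ is a convex body. We use the rounding argument of \citet{LSV1986}. A point of $2^{-m}\mathbb{Z}^n$ is moved to $2^{-m+1}\mathbb{Z}^n$ by adding $\pm2^{-m}$ to those coordinates that are odd multiples of $2^{-m}$. The signs can be chosen such that the increment lies in $2^{-m}\beta_B(n)K$. Summing over $m\ge1$, we see that the closed set $\mathbb{Z}^n+\beta_B(n)K$ contains all dyadic points, and so it equals $\R^n$. Thus $\vol K\ge\beta_B(n)^{-n}$.

Subspaces of a cotype 2 space have bounded volume ratio \citep{BourgainMilman1987}, that is, $K$ contains a centered ellipsoid $\mathcal{E}$ with $\vol\mathcal{E}\ge C^{-n}\vol K$. The ellipsoid $G\mathcal{E}$ is contained in $[-1,1]^n$. By Hadamard's inequality, its volume is at most that of the Euclidean unit ball, which is at most $(C/\sqrt n)^n$. Therefore $|\det G|\le(C\beta_B(n)/\sqrt n)^n$.
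\end{proof}

We cannot apply Lemma \ref{lem:construction} to the whole space, since $R_B(n)$ need not be $O(\sqrt n)$. Instead, we remove a few dimensions. A theorem of Johnson states that, for every $n$, a weak Hilbert space has a subspace of finite codimension whose $n$-dimensional subspaces are uniformly Euclidean; see \citet[Chapter 14]{Pisier1989}, and \citet{NielsenTomczak1992} for quantitative results on lattices. We need a version in which the codimension is polynomial in $n$.

\begin{lemma}\label{lem:codim}
Let $B$ be a weak Hilbert space of cotype $2$. For every $n$, there is a closed subspace $Y\subseteq B$ of codimension at most $Cn^2$ such that $\ell(y)^2\le C\sum_i\|y_i\|^2$ for all $y\in Y^n$.
\end{lemma}
\begin{proof}
Let $\theta>0$. Call a closed subspace $Y$ \emph{good} if $\ell(f)\ge\theta\sqrt n$ for all $f_1,\dots,f_n\in B'$ whose restrictions to $Y$ have norm one. We first show that there is a good subspace of codimension at most $C_0n^2$ if $C_0$ is large and $\theta$ is small, both depending only on $B$. Suppose that there is none. The constants $C$ below do not depend on $\theta$.

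Put $L=1000n$. We construct unit vectors $x_i^l\in B$ and functionals $f_i^l\in B'$ for $i\le n$, $l\le L$ such that
\begin{equation}\label{eq:blocks}
f_i^l(x_i^l)=1,\qquad f_i^l(x_j^{l'})=0\quad(l\ne l'),\qquad\ell(f^l)\le C\theta\sqrt n.
\end{equation}
Assume that the blocks with index less than $l$ have been found. Let $T$ be given by (W4) for the span of their vectors, and let $Y$ be the common null space of $T$ and of their functionals. Its codimension is at most $CnL\le C_0n^2$, so $Y$ is not good. Choose $f_1,\dots,f_n$ that witness this and, by reflexivity, unit vectors $x_i^l\in Y$ with $f_i(x_i^l)=1$. Then $f_i^l=f_i\circ(I-T)$ satisfies \eqref{eq:blocks}. We may assume that $\theta$ is so small that $\ell(f^l)\le\sqrt n$.

Next, we merge the blocks into a single system that is almost biorthogonal. For each $i$, apply (W5) to $x_i^1,\dots,x_i^L$, and let $P_i$ be the orthogonal projection of $\R^L$ onto a resulting subspace of dimension $L/2$. Let $\gamma^1,\dots,\gamma^n$ be independent standard Gaussian vectors in $\R^L$, and set
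\[
a^i:=\frac{P_i\gamma^i}{|P_i\gamma^i|},\qquad z_i:=\sum_la_l^ix_i^l,\qquad g_i:=\sum_la_l^if_i^l.
\]
Then $\|z_i\|\le C$ and $g_i(z_i)=1$. The $g_i$ are independent and symmetric. Furthermore, $\E(\gamma^i\,|\,a^i)=\kappa a^i$ with $\kappa=\E|P_i\gamma^i|\ge\sqrt L/2$. We use in turn the equivalence of Gaussian and Rademacher averages, Jensen's inequality, and type 2 of $B'$, to obtain
\[
\E\,\ell(g)^2\le C\,\E\Big\|\sum_ig_i\Big\|^2\le\frac CL\,\E\Big\|\sum_l\sum_i\gamma_l^if_i^l\Big\|^2\le\frac CL\sum_l\ell(f^l)^2\le C\theta^2n.
\]
For unit vectors $x$, we have $\sum_if_i^l(x)^2\le\ell(f^l)^2\le n$. Hence, by \eqref{eq:blocks} and Jensen's inequality,
\[
\E\sum_{i\ne j}g_i(z_j)^2\le\frac{16}{L^2}\sum_{i\neq j}\sum_lf_i^l(x_j^l)^2\le\frac{16n^2}L<\frac n{48}.
\]
By Markov's inequality, there is an outcome for which $\ell(g)\le C\theta\sqrt n$ and the matrix $G=(g_i(z_j))_{i,j}$ satisfies $\|G-I\|_{HS}\le\sqrt n/4$. Apply (W2) to $g$ in $B'$, and let $Q$ be the orthogonal projection onto the resulting subspace $V\subseteq\R^n$. The $j$th column of $QG$ has Euclidean norm $\sup\{\sum_ib_ig_i(z_j)\;|\;b\in V,|b|=1\}\le C\theta$. Therefore,
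\[
\sqrt{n/2}-\sqrt n/4\le\|Q\|_{HS}-\|G-I\|_{HS}\le\|QG\|_{HS}\le C\theta\sqrt n,
\]
which is false for small $\theta$.

Now fix such a $\theta$ and a good subspace $Y$. Let $0\ne y\in Y^n$, and choose $h$ for $y$ as in (W1). Let $s_i$ be the norm of $h_i$ on $Y$ and $s=(\sum_is_i^2)^{1/2}$. Then $\ell(y)\le s(\sum_i\|y_i\|^2)^{1/2}$, and it remains to bound $s$. For each $i$ with $s_i>0$, list $h_i/s_i$ exactly $\lfloor2ns_i^2/s^2\rfloor$ times. The list has at least $n$ entries. Let $f$ consist of $n$ of them. A functional that occurs $m$ times in $f$ has a Gaussian coefficient of variance $m$ in the definition of $\ell(f)$. So the contraction principle gives $\theta\sqrt n\le\ell(f)\le\sqrt{2n}\,\ell(h)/s$, that is, $s\le C/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:family} for $p=2$]
By Lemma \ref{lem:det}, $B$ is a weak Hilbert space that embeds in $L^0$, and we use nothing else. Apply Lemma \ref{lem:codim} with $m=\lceil n^{1/5}\rceil$ in place of $n$. Rademacher averages are dominated by Gaussian averages, so the resulting subspace $Y$ satisfies $\E\|\sum_i\varepsilon_iy_i\|^2\le C_1\sum_i\|y_i\|^2$ for any $m$ vectors, with $C_1$ independent of $n$. Splitting $m^j$ vectors into $m$ groups of equal size, and giving each group an additional independent sign, we obtain by induction the same inequality for $m^j$ vectors with constant $C_1^j$. The case $j=5$ gives $R_Y(n)\le C\sqrt n$. Let $\psi\in\PD(Y)$ be the corresponding kernel from Lemma \ref{lem:construction}.

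Apply (W4) in $B'$ to the annihilator of $Y$ and take the adjoint. This gives an operator $T$ on $B$ of norm at most $C$ and rank $d\le Cn^{2/5}$ with $(I-T)B\subseteq Y$. Let $U$ be the ball of radius $\sqrt n$ in the $d$-dimensional space $TB$, and define
\[
\psi_n(x):=\psi\Big(\frac{x-Tx}{1+\|T\|}\Big),\qquad\chi_n(x):=\frac{\vol(U\cap(U+Tx))}{\vol U},
\]
with $\chi_n=1$ if $d=0$. Both functions belong to $\PD(B)$, the second being the autocorrelation of an indicator function. If $\|Tx\|<\sqrt n$, then $U\cap(U+Tx)$ contains the ball of radius $\sqrt n-\|Tx\|$. Hence $\chi_n(x)\ge1-d\|Tx\|/\sqrt n$ for all $x$, which proves (a). If $\chi_n(x)\ne0$, then $\|Tx\|\le2\sqrt n$, so that $\|x-Tx\|\ge\|x\|-2\sqrt n$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weakHilbert}]
Necessity follows from Theorem \ref{thm:main} and Lemma \ref{lem:det}. Conversely, we have just constructed $\psi_n$ and $\chi_n$ on every weak Hilbert space that embeds in $L^0$. They give decay of order $2$ as in the proof of Theorem \ref{thm:main}.
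\end{proof}

\section{Kernels on spans of independent random variables}\label{sec:example}

Theorem \ref{thm:weakHilbert} does not yet show that Gaussian decay occurs outside Hilbert spaces. The standard non-trivial weak Hilbert space, the 2-convexified Tsirelson space, fails cotype 2 and so does not embed in $L^0$. In this section, we construct a suitable space together with an explicit kernel that works at all ranges.

\begin{theorem}\label{thm:example}
Let $1<p\le2$. There are a closed subspace $B$ of $L^1$ that does not have type $p$, and an integrally strictly positive definite kernel $\psi\in\PD(B)$, such that
\[
0\le\psi(x)\le\exp(-\|x\|^p),\quad x\in B.
\]
In particular, $B$ is not isomorphic to a subspace of $L^p$. For $p=2$, it is a weak Hilbert space that is not isomorphic to a Hilbert space.
\end{theorem}

Spaces with $R_B(n)=O(n^{1/p})$ that fail type $p<2$ were found by \citet{Tzafriri1979} with a construction of Tsirelson type. Our space is spanned by independent random variables, in the manner in which \citet{BDC1969} embed Orlicz spaces in $L^1$. The distributions are defined through a variant of the repeated averages of \citet{Argyros1998}.

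We define partitions $\Pi_0,\Pi_1,\dots$ of $\N=\{1,2,\dots\}$ into finite intervals, called blocks, and weights $w_l(i)$. The partition $\Pi_0$ consists of singletons, and $w_0=1$. The blocks of $\Pi_l$ are formed from left to right. A block of $\Pi_l$ that starts at the integer $a$ is the union of $2^{a+l}$ consecutive blocks of $\Pi_{l-1}$, and on this block we put $w_l=2^{-a-l}w_{l-1}$. By induction, $w_l$ sums to one over each block of $\Pi_l$. Also, $w_l\le w_{l-1}/4$. For $u\ge0$ and finitely supported real sequences $x$, let
\begin{equation}\label{eq:modular}
M_i(u):=u+\sum_{l\ge1}\frac{u\,w_l(i)}{u+w_l(i)},\qquad N(x):=\sum_iM_i(|x_i|^p).
\end{equation}
The $l$th term of the series lies between $\frac12\min(u,w_l(i))$ and $\min(u,w_l(i))$, so $u\le M_i(u)\le u+1/3$. The next lemma shows that $N$ is almost homogeneous on sequences whose support starts late.

\begin{lemma}\label{lem:modular}
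For all $x$ and $s\ge1$, we have $N(s^{-1/p}x)\le(4+\log s)N(x)/s$. If $m\in\N$, $x_i=0$ for $i\le m$, and $1\le s\le2^m$, then
\begin{equation}\label{eq:tail}
N(s^{-1/p}x)\le\frac{5N(x)}s+\frac12.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$, let $u=|x_i|^p>0$, and consider the terms of the series for $M_i(u/s)$. Each is at most $u/s$. A term with $w_l(i)\ge u$ is therefore at most $2/s$ times the corresponding term of $M_i(u)$. The terms with $w_l(i)\le u/s$ sum to at most $2u/s$. Call $l$ \emph{intermediate} if $u/s<w_l(i)<u$. It follows that the linear term, all non-intermediate terms, and any $j$ intermediate terms together contribute at most $(3+j)M_i(u)/s$. There are at most $1+\log_4s$ intermediate levels, which gives the first claim.

For the second claim, let $i>m$, and let $l(i)$ be the first level at which $i$ and $m$ lie in the same block. For $1\le l<l(i)$, the block of $\Pi_l$ containing $i$ starts after $m$, so that $w_l(i)\le2^{-m}w_{l-1}(i)\le w_{l-1}(i)/s$. Hence at most one level $l<l(i)$ is intermediate. The linear term and the levels $l\le l(i)$ thus contribute at most $5M_i(u)/s$. We bound each term with $l>l(i)$ by $w_l(i)$. For fixed $l$, all $i$ with $l(i)<l$ lie in the block of $\Pi_{l-1}$ that contains $m$, and $w_l$ sums to at most $2^{-1-l}$ over this block. Summing over $l\ge1$ gives at most $1/2$.
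\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Each $M_i$ is a Bernstein function, so $t\mapsto M_i(|t|^p)$ is continuous and negative definite. Let $Z_1,Z_2,\dots$ be independent symmetric random variables with characteristic functions $\exp(-M_i(|t|^p))$. For finitely supported $x\neq0$, define
\begin{equation}\label{eq:norm}
\|x\|:=\E\Big|\sum_ix_iZ_i\Big|=\frac2\pi\int_0^\infty\frac{1-e^{-N(tx)}}{t^2}\diff t,
\end{equation}
and let $\rho(x)$ be the unique positive number with $N(x/\rho(x))=1$. If $\rho(x)=1$, then $N(tx)\ge1$ for $t\ge1$, and $N(tx)\le(4+p\log(1/t))t^p$ for $t\le1$ by Lemma \ref{lem:modular}. Since $p>1$, it follows from \eqref{eq:norm} and homogeneity that
\begin{equation}\label{eq:equiv}
c\rho(x)\le\|x\|\le C\rho(x).
\end{equation}
Let $B$ be the completion under $\|\cdot\|$, which is isometric to the closed span of the $Z_i$ in $L^1$. By \eqref{eq:norm}, the norm depends only on the numbers $|x_i|$ and is increasing in each of them. The bounds $u\le M_i(u)\le u+1/3$ give $|x_i|\le\rho(x)$, and $\rho(e_i)\le3/2$ for the coordinate vectors $e_i$.

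To see that $B$ does not have type $p$, let $d\ge2$, and let $x_i=w_d(i)^{1/p}$ on one block of $\Pi_d$ and $x_i=0$ elsewhere. Then $\sum_i\|x_ie_i\|^p\le C$. Keeping only the levels $l\le d$ at \eqref{eq:modular}, we find $N(s^{-1/p}x)\ge d/(2s)$ for $s\ge1$, and so $\rho(x)^p\ge d/2$. Hence $\|\sum_i\eta_ix_ie_i\|\ge cd^{1/p}$ for every choice of signs $\eta$, where $d$ is arbitrary.

Now consider the positive definite function
\begin{equation}\label{eq:kernel}
\psi_0(x):=e^{-N(x)}\prod_{i\ge1}\max\Big(1-\frac{|x_i|}{i^2},0\Big)
\end{equation}
on finitely supported sequences. As $e^{-N(x)}=\E\cos(\sum_ix_iZ_i)$, we have $1-\psi_0(x)\le\|x\|+\sum_i|x_i|/i^2\le C\|x\|$. So $\psi_0$ is uniformly continuous and extends to an element of $\PD(B)$. We claim that
\begin{equation}\label{eq:claim}
N(x)\ge c\|x\|^p\quad\text{for all finitely supported $x$ with $\psi_0(x)>0$.}
\end{equation}
Let $r=\|x\|>0$ and $m=\lceil r^{1/4}\rceil$, and obtain $y$ from $x$ by setting the first $m$ coordinates to zero. Since $|x_i|<i^2$, we have $\|x-y\|\le Cm^3$. There is thus a constant $r_0$ such that, for $r\ge r_0$, we have $r/2\le\|y\|\le r$, and $s=\rho(y)^p$ lies in $[1,2^m]$. Now \eqref{eq:tail} for $y$ reads $1\le5N(y)/s+1/2$. Therefore,
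\[
N(x)\ge N(y)\ge s/10\ge cr^p.
\]
For $r<r_0$, we use that the $M_i$ are increasing and concave. This gives $N(x)\ge\min(\rho(x)^p,1)\ge cr^p$ by \eqref{eq:equiv}, and \eqref{eq:claim} is proved.

By continuity, $0\le\psi_0(x)\le\exp(-c\|x\|^p)$ on all of $B$. With $g$ from Lemma \ref{lem:ispd}, the kernel $\psi(x)=\psi_0(c^{-1/p}x)g(x)$ has the required properties. The last assertions follow from the fact that $L^p$ has type $p$, and from Theorem \ref{thm:weakHilbert}.
\end{proof}

For $p=2$, the triangular factors at \eqref{eq:kernel} cannot be dispensed with. Suppose that $e^{-N}\in\PD(B)$ is infinitely divisible and $N(x)\ge\|x\|^2$ on $B$. By the L\'evy--Khintchine formula on finite dimensional subspaces, $q(x)=\lim_{t\to\infty}N(tx)/t^2$ is a quadratic form with $\|x\|^2\le q(x)\le N(x)$. It is bounded near zero, so $B$ is isomorphic to a Hilbert space.

\section{Discussion}\label{sec:discussion}

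Being characteristic is no constraint on the decay of a kernel on a separable Banach space, but the geometry of the space is. On $C([0,1])$ and on $L^q([0,1])$ with $q>2$, every continuous translation invariant kernel treats some arbitrarily distant inputs as almost identical. On every space where this can be avoided, the rate of the Laplace kernel is available, and the faster power rates are determined by vector balancing. At the fastest rate, the relevant class is that of weak Hilbert spaces. The Gaussian kernel forces an inner product, whereas a Gaussian upper bound does not.

We have not characterized the spaces on which one fixed kernel satisfies $|\psi(x)|\le C\exp(-c\|x\|^p)$. The conditions of Theorem \ref{thm:main} are necessary for this. They are sufficient up to the loss in Corollary \ref{cor:single}, and for $p>1$, Theorem \ref{thm:example} shows that an embedding in $L^p$ is not necessary. We do not know whether the loss can always be removed. For $p=1$, a space on which it cannot be removed would embed in $L^0$ but not in $L^1$.

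\begin{thebibliography}{99}

\bibitem[Aharoni et~al.(1985)]{AMM1985}
I.~Aharoni, B.~Maurey, and B.~S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. \emph{Israel J. Math.}, 52:251--265, 1985.

\bibitem[Andoni et~al.(2018)]{Andoni2018}
A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47:890--916, 2018.

\bibitem[Argyros et~al.(1998)]{Argyros1998}
S.~A. Argyros, S.~Mercourakis, and A.~Tsarpalias. Convex unconditionality and summability of weakly null sequences. \emph{Israel J. Math.}, 107:157--193, 1998.

\bibitem[Beck(1981)]{Beck1981}
J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325, 1981.

\bibitem[Benyamini and Lindenstrauss(2000)]{BL2000}
Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}, volume~1. American Mathematical Society, 2000.

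\bibitem[Berg et~al.(1984)]{Berg1984}
C.~Berg, J.~P.~R. Christensen, and P.~Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem[Bourgain and Milman(1987)]{BourgainMilman1987}
J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88:319--340, 1987.

\bibitem[Bretagnolle and Dacunha-Castelle(1969)]{BDC1969}
J.~Bretagnolle and D.~Dacunha-Castelle. Application de l'\'etude de certaines formes lin\'eaires al\'eatoires au plongement d'espaces de Banach dans des espaces $L^p$. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 2:437--480, 1969.

\bibitem[Furrer et~al.(2006)]{Furrer2006}
R.~Furrer, M.~G. Genton, and D.~Nychka. Covariance tapering for interpolation of large spatial datasets. \emph{J. Comput. Graph. Statist.}, 15:502--523, 2006.

\bibitem[Gneiting and Raftery(2007)]{GneitingRaftery2007}
T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.}, 102:359--378, 2007.

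\bibitem[Gretton et~al.(2012)]{Gretton2012}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem[Guella(2020)]{Guella2020}
J.~C. Guella. On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. arXiv:2007.14697, 2020.

\bibitem[Johnson and Pisier(1991)]{JohnsonPisier1991}
W.~B. Johnson and G.~Pisier. The proportional UAP characterizes weak Hilbert spaces. \emph{J. London Math. Soc. (2)}, 44:525--536, 1991.

\bibitem[Kalton(1985)]{Kalton1985}
N.~J. Kalton. Banach spaces embedding into $L_0$. \emph{Israel J. Math.}, 52:305--319, 1985.

\bibitem[Koldobsky(2009)]{Koldobsky2009}
A.~Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

\bibitem[Kraus(2015)]{Kraus2015}
M.~Kraus. Quantitative coarse embeddings of quasi-Banach spaces into a Hilbert space. Preprint, 2015.

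\bibitem[Lov\'asz et~al.(1986)]{LSV1986}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7:151--160, 1986.

\bibitem[Maurey(1974)]{Maurey1974}
B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.

\bibitem[Maurey and Pisier(1976)]{MaureyPisier1976}
B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58:45--90, 1976.

\bibitem[Motwani et~al.(2007)]{Motwani2007}
R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 21:930--935, 2007.

\bibitem[Nielsen and Tomczak-Jaegermann(1992)]{NielsenTomczak1992}
N.~J. Nielsen and N.~Tomczak-Jaegermann. Banach lattices with property (H) and weak Hilbert spaces. \emph{Illinois J. Math.}, 36:345--371, 1992.

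\bibitem[Nikishin(1970)]{Nikishin1970}
E.~M. Nikishin. Resonance theorems and superlinear operators. \emph{Russian Math. Surveys}, 25(6):125--187, 1970.

\bibitem[O'Donnell et~al.(2014)]{ODonnell2014}
R.~O'Donnell, Y.~Wu, and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 6(1), Article 5, 2014.

\bibitem[Pisier(1988)]{Pisier1988}
G.~Pisier. Weak Hilbert spaces. \emph{Proc. London Math. Soc. (3)}, 56:547--579, 1988.

\bibitem[Pisier(1989)]{Pisier1989}
G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Rudelson and Vershynin(2006)]{RV2006}
M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math. (2)}, 164:603--648, 2006.

\bibitem[Tzafriri(1979)]{Tzafriri1979}
L.~Tzafriri. On the type and cotype of Banach spaces. \emph{Israel J. Math.}, 32:32--38, 1979.

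\bibitem[Wendland(2005)]{Wendland2005}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Ziegel et~al.(2022)]{Ziegel2022}
J.~Ziegel, D.~Ginsbourger, and L.~D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588, 2022.

\end{thebibliography}

\end{document}
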